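# Approximation Limits of Input-Output Data-Driven Sensor Selection with Observability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well sensors can be selected in polynomial time when the selected set must be observable, a question left open by Fotiadis and Vamvoudakis. The system is linear, controllable and unknown. Sufficiently rich noise-free input-output data are available, and $r$ known sensors observe the state within $N$ steps. The goal is an observable set of $k>r$ sensors with the largest squared $\mathcal H_2$ norm. Keeping the known sensors secures a fraction $1-\rho$ of the optimum, where $\rho=r/k$. We prove that, if $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio is $1-\rho+\Theta(1/(N\log N))$ for fixed $\rho$ and growing $N$. If admissible sets must themselves observe the state within $N$ steps, the ratio becomes $1-\rho+\Theta(1/N)$. This second problem is exactly solvable in polynomial time for $N\le2$ and NP-hard for $N\ge3$. For unrestricted $N$, we also find the exact thresholds for relaxed sensor budgets and for the infinite-horizon log-determinant gain.

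## 1. Introduction

The sensors of a cyber-physical system should produce strong signals, and together they should reveal its entire state. These goals can conflict. Output energy is additive over sensors, so sorting maximizes it, but the strongest sensors may all miss the same mode.

Fotiadis and Vamvoudakis [1] showed that the sorting can be done from input-output data, provided that one observable sensor set is known. We call the members of that set *anchors*. They also gave a data-driven observability test, and suggested enforcing observability through rank heuristics, additional sensors, or retention of the anchors. They left open the problem of polynomial-time data-driven selection with strict observability guarantees. Retaining the anchors looks wasteful, since it can spend much of the budget on poor sensors. We show that in the worst case it can be improved only slightly, and we find the order of the improvement.

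*Related Work:* Modularity and submodularity of Gramian metrics were established in [2]. Finding a smallest controllable or observable set is hard to approximate [3], and is a set cover problem when the eigenvalues are distinct [4]. The structural version with observability index bounded by a constant greater than two is NP-complete [5]. For unknown systems, [6] learns an observable allocation whose size is within a logarithmic factor of the minimum. Energy metrics were optimized under structural controllability in [7], in a setting where the constraint defines a matroid.

These results do not settle the problem in [1]. There, a feasible set is supplied, so the hardness of finding one does not apply. Moreover, the observable sets of a given size need not form a matroid, and a logarithmically larger cover may exceed the budget.

*Contributions:* We assume a controllable system and exact data that satisfy the rank condition of the test in [1]. With $\rho$ and $N$ as in the abstract, and assuming $\mathrm P\neq\mathrm{NP}$ for the negative results, we prove the following.

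1. For fixed $\rho$, the best polynomial-time ratio for observable $\mathcal H_2$ selection is $1-\rho+\Theta(1/(N\log N))$. The lower bound holds even for known, stable, diagonal, single-input systems.
2. If admissible sets must pass the test of [1] with window $N$, the best ratio is $1-\rho+\Theta(1/N)$. Exact polynomial-time selection is possible if and only if $N\le2$.
3. If $N$ is unrestricted and the algorithm may use $\sigma k$ sensors, with $1\le\sigma<1+\rho$, the best ratio is $\sigma-\rho$. For the infinite-horizon log-determinant gain over the anchors, it is $1-e^{-(\sigma-\rho)}$ for every $\sigma\ge1$.

The constants in $\Theta(\cdot)$ depend on $\rho$ and are not optimized.

*Notation:* We write $[i]=\{1,\ldots,i\}$, $(x)_+=\max\{x,0\}$, and $w(X)=\sum_{j\in X}w_j$ for any weights $w_j$. The vector $u(t-1:t-N)$ stacks $u(t-1),\ldots,u(t-N)$. The pseudoinverse of $Z$ is $Z^\dagger$. A *set system* is a family of nonempty sets with finite union $U$. Its *cover number* is the least number of its sets that cover $U$.

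## 2. Problem Formulation

### 2.1 System and Preliminaries

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y_j(t)=c_jx(t),\quad j\in[p],$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and unknown $A,B,c_j$. For $\gamma\subseteq[p]$, define the *deficiency*
$$d_\ell(\gamma)=n-\operatorname{rank}\{c_jA^i:\ j\in\gamma,\ 0\le i<\ell\},$$
so that $d_\infty=d_n$. The set $\gamma$ is observable if and only if $d_\infty(\gamma)=0$. The function $d_\ell$ is nonincreasing and supermodular: the decrease caused by a sensor can only shrink as the set grows.

**Assumption 1.** The pair $(A,B)$ is controllable. A set of anchors $\hat\gamma=\{\hat\gamma_1,\ldots,\hat\gamma_r\}$ and a window $N\ge1$ with $d_N(\hat\gamma)=0$ are known.

In particular, $n\le Nr$. Let $\hat y$ collect the anchor outputs. As in [1], put
$$z(t)=\begin{bmatrix}u(t-1:t-N)\\ \hat y(t-1:t-N)\end{bmatrix},\qquad E_1=\begin{bmatrix}I_m\\0\end{bmatrix}.$$

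**Assumption 2.** For each sensor $j$, we are given matrices $Z_j$, $Z_j^+$, $Y_j$ whose columns are $z(t)$, $z(t+1)-E_1u(t)$ and $y_j(t)$, respectively, over a finite set of instants $t\ge N$. Moreover, $\operatorname{rank}Z_j=Nm+n$.

Gathering these data requires only $r+1$ sensors at a time. Both assumptions are in force throughout.

### 2.2 Observability Metrics

Fix either a finite horizon $T\ge1$ with $a=1$, or $T=\infty$ with a discount $a\in(0,1)$ that makes $aA$ Schur stable. Define
$$M_j=\sum_{t=0}^{T-1}a^{2t}(c_jA^tB)^{\mathrm T}(c_jA^tB),\qquad w_j=\operatorname{tr}M_j.$$
We call $w_j$ the *score* of sensor $j$. The squared $\mathcal H_2$ metric of [1] is $w(\gamma)$, and its volumetric metric is $\ln\det\sum_{j\in\gamma}M_j$.

### 2.3 Sensor Selection with Observability Guarantees

Let $k$ be the budget (denoted $p'$ in [1]), with $r<k\le p$, and let $\rho=r/k$. For $\ell\in\{N,\infty\}$, we study
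$$\max\{w(\gamma):\ |\gamma|=k,\ d_\ell(\gamma)=0\}.\tag{$\mathrm P_\ell$}$$
Problem $(\mathrm P_\infty)$ requires observability. Problem $(\mathrm P_N)$ requires observability within $N$ steps, which is what the rank test of [1, Section 5] certifies.

An algorithm has *ratio* $\alpha$ if it always returns a feasible set with at least $\alpha$ times the optimal value. Algorithms are deterministic. Running time refers to the bit model, with rational data, rational $a$, and any finite $T$ written in unary.

**Remark 1.** The *baseline* consists of the anchors and the $k-r$ best other sensors. It is feasible and contains the $k-r$ best sensors overall, so it has ratio $1-\rho$.

## 3. Data-Driven Evaluation of Scores and Deficiencies

We first show that the data determine all the quantities above, even for sets of sensors that were never active together. The argument builds on the state parametrization of [1], [8].

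**Lemma 1.** Let $F=Z_1^+Z_1^\dagger$ and $h_j=Y_jZ_j^\dagger$. There is a matrix $R$ of full row rank $n$ such that, for all $j$ and all $i\ge0$,
$$h_jF^i=c_jA^iR,\qquad h_jF^iE_1=c_jA^iB.$$
Consequently, $M_j$, $w_j$ and $d_\ell(\gamma)$ are computable from the data in polynomial time.

*Proof.* Let $\bar z(t)$ stack $u(t-1:t-N)$ and $x(t-N)$. Then $\bar z(t+1)=\bar A\bar z(t)+\bar E_1u(t)$, where $\bar A$ is block triangular with a nilpotent shift and $A$ on its diagonal. Also $x(t)=\bar M\bar z(t)$, where
$$\bar M=[B\ \ AB\ \cdots\ A^{N-1}B\ \ A^N],\qquad \bar M\bar A=A\bar M,\qquad \bar M\bar E_1=B.$$
By controllability, $\bar M$ has rank $n$.

Since $d_N(\hat\gamma)=0$, we have $z(t)=\Lambda\bar z(t)$ with $\Lambda$ of full column rank. The outputs in $z(t)$ do not depend on $u(t-1)$, so $E_1=\Lambda\bar E_1$. By Assumption 2, $Z_j=\Lambda\bar Z_j$ with $\bar Z_j$ of full row rank. Hence $F=\Lambda\bar A\Lambda^\dagger$ and $h_j=c_j\bar M\Lambda^\dagger$, and both identities hold with $R=\bar M\Lambda^\dagger$.

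Right multiplication by $R$ preserves ranks, and $n=\operatorname{rank}Z_1-Nm$, which gives $d_\ell$. For finite $T$, the second identity gives $M_j$. For $T=\infty$, it is obtained from a Lyapunov equation in $aF$, because $F$ and $A$ have the same nonzero eigenvalues. ∎

**Remark 2.** Conversely, given a rational model satisfying Assumption 1, one can generate data satisfying Assumption 2 in polynomial time. Any input that is persistently exciting of order $N+n$, such as a train of separated impulses, suffices [9]. Lower bounds for known models therefore apply to data-driven algorithms.

## 4. Data-Driven Sensor Selection

### 4.1 An Anchor Exchange Algorithm

Write $d=d_\ell$, and label the sensors so that $w_1\ge\cdots\ge w_p$. The *completion* $X'$ of a set $X$ is obtained by scanning $j=1,\ldots,p$ and adding each sensor that lowers the current deficiency.

**Lemma 2.** We have $d(X')=0$. For each $0\le i\le p$, at most $d(X\cup[i])$ sensors of $X'\setminus X$ lie outside $[i]$.

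*Proof.* After $[i]$ has been scanned, the current set spans the same row space as $X\cup[i]$. Each later addition lowers the deficiency by at least one, and $d([p])=0$. ∎

An *interval* of length $g$ is a set of $g$ cyclically consecutive members of $\hat\gamma_1,\ldots,\hat\gamma_r$. The next lemma bounds the damage caused by dropping one.

**Lemma 3.** Let $D$ be an interval of length $g\le r$ with a uniformly random starting point. Then $d(\hat\gamma\setminus D)\le Ng$, and for every set $X$,
$$\mathbb E\,d\big(X\cup(\hat\gamma\setminus D)\big)\le\frac gr\,d(X).$$

*Proof.* Removing $D$ deletes $Ng$ rows from the $N$-step observability matrix of $\hat\gamma$, which has rank $n$. This proves the first claim.

Let $\delta_i$ be the decrease in $d$ when $\hat\gamma_i$ is added to $X\cup\{\hat\gamma_1,\ldots,\hat\gamma_{i-1}\}$. Then $\sum_i\delta_i=d(X)$. Add the members of $D$ to $X\cup(\hat\gamma\setminus D)$ in order of increasing $i$. The deficiency falls to zero, and by supermodularity $\hat\gamma_i$ lowers it by at most $\delta_i$. Each anchor belongs to $D$ with probability $g/r$, so the second claim follows. ∎

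For $(\mathrm P_\infty)$ we need a preliminary step, because one weak sensor may observe far more than $N$ directions. If $w_{k-r}>0$, define the *loss* $q_j=(1-w_j/w_{k-r})_+$ and
$$H_\zeta=\{j:q_j\le\zeta\},\qquad\theta=\frac1{4N},\qquad\kappa(X)=\int_\theta^1d(X\cup H_\zeta)\,\mathrm d\zeta.$$
The integral is a finite sum, and $\kappa$ is nonincreasing and supermodular. We reduce it with the greedy covering rule of Wolsey [10].

> **Algorithm 1: Data-Driven Observable Sensor Selection**
>
> **Input:** Data as in Assumption 2, budget $k$, and $\ell\in\{N,\infty\}$.
>
> 1. Compute and sort the scores using Lemma 1. Set $L=\emptyset$.
> 2. If $\ell=\infty$ and $w_{k-r}>0$, repeat while $\kappa(L)>r/4$: add to $L$ a sensor $j$ with $q_j>\theta$ that maximizes $(\kappa(L)-\kappa(L\cup\{j\}))/q_j$.
> 3. For every interval $D$ of length $0,\ldots,r$, form the completions of $\hat\gamma\setminus D$ and of $L\cup(\hat\gamma\setminus D)$.
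> 4. Discard completions with more than $k$ sensors. Fill the others to size $k$ with the unused sensors of smallest index.
> 5. Return the best of these candidates.

Every candidate is feasible, and the baseline is among them.

**Theorem 1.** Let $\alpha=\dfrac{1-\rho}{1-\rho/N}$ and $\mu=\min\{\rho,1-\rho\}$.

1. For $(\mathrm P_N)$, Algorithm 1 has ratio $\alpha$ whenever $(N-1)\lceil\alpha r/N\rceil\le k-r$. This condition holds if $k\ge N/(1-\rho)^2$.
2. For $(\mathrm P_\infty)$, it has ratio $1-\rho+\dfrac{\mu^2}{32N\ln(30N)}$ whenever $k\ge2N/\mu$.

*Proof.* Let $O$ be an optimal set.

1\) Put $\bar g=\alpha r/N$, so that $k-r+\bar g=\alpha k$. Since $(N-1)\bar g\le\rho(k-r)$, the stated condition holds when $N\le(1-\rho)^2k$.

Choose $g\in\{\lfloor\bar g\rfloor,\lceil\bar g\rceil\}$ at random with mean $\bar g$, and then a random interval $D$ of length $g$. By Lemmas 2 and 3, the completion of $\hat\gamma\setminus D$ has at most $r-g+Ng\le k$ sensors. Let $\gamma$ be the resulting candidate.

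Fix $i\in[p]$ and define
$$\xi=r-g+d\big([i]\cup(\hat\gamma\setminus D)\big)\le k,\qquad b=k-\frac{d([i])}N>0.$$
By Lemma 2, at most $\xi$ sensors of the completion lie outside $[i]$. Hence $|\gamma\cap[i]|\ge\min\{i,k-\xi\}$.

A sensor lowers $d_N$ by at most $N$. This implies both $|O\cap[i]|\le\min\{i,b\}$ and $d([i])\le N\xi$, and the latter says that $k-\xi\le b$. Lemma 3 gives
$$\mathbb E[k-\xi]\ge k-r+\bar g-\frac{\bar g}r\,d([i])=\alpha b.$$
For $0\le x\le b$, we have $\min\{i,x\}\ge(x/b)\min\{i,b\}$. Therefore $\mathbb E|\gamma\cap[i]|\ge\alpha|O\cap[i]|$.

Multiply this inequality by $w_i-w_{i+1}\ge0$, with $w_{p+1}=0$, and sum over $i$. We obtain $\mathbb E\,w(\gamma)\ge\alpha w(O)$, and the best candidate is at least as good.

2\) If $w_{k-r}=0$, the baseline is optimal. Otherwise, scale the scores so that $w_{k-r}=1$, and put
$$\Gamma=\ln(30N),\quad\varepsilon=\frac{\mu^2}{32N\Gamma},\quad\Delta^+=\sum_j(w_j-1)_+,\quad\Delta^-=q(O).$$
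The baseline has value at least $k-r+\Delta^+$, whereas $w(O)\le k+\Delta^+-\Delta^-$. We may assume that the baseline has value below $(1-\rho+\varepsilon)w(O)$. Then
$$(\rho-\varepsilon)\Delta^++(1-\rho+\varepsilon)\Delta^-<\varepsilon k,$$
and so $\Delta^++\Delta^-<2\varepsilon k/\mu$. With $g=\lfloor\mu k/(2N)\rfloor\ge\mu k/(4N)$, we get
$$\Gamma(\Delta^++\Delta^-)\le g/4,\qquad\varepsilon k\le g/4.\tag{1}$$

Next, we bound the loss of $L$. At any iteration of Step 2, supermodularity and $\kappa(O)=0$ give
$$\sum_{j\in O}\big(\kappa(L)-\kappa(L\cup\{j\})\big)\ge\kappa(L)>0.$$
Sensors with $q_j\le\theta$ contribute nothing to this sum. Hence $\Delta^->0$, and the chosen sensor satisfies
$$0\le\kappa(L\cup\{j\})\le(1-q_j/\Delta^-)\,\kappa(L).$$
In particular, $q_j\le\Delta^-$. Since $\kappa(\emptyset)\le Nr$, the total loss before the last iteration is at most $\Delta^-\ln(4N)$. As $2+\ln(4N)\le\Gamma$, the final set obeys
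$$q(L)\le(\Gamma-1)\Delta^-\le g/4,\qquad|L|\le q(L)/\theta\le Ng.$$

Apply Lemma 3 to $L\cup H_\zeta$ and integrate over $\zeta$. For some interval $D$ of length $g$, the set $X=L\cup(\hat\gamma\setminus D)$ satisfies $\kappa(X)\le(g/r)\kappa(L)\le g/4$ and $d(X)\le Ng$. Its completion is not discarded, because $|X'|\le r+2Ng\le k$. Each $H_\zeta$ has the form $[i]$, so Lemma 2 yields
$$q(X'\setminus X)\le\int_0^1d(X\cup H_\zeta)\,\mathrm d\zeta\le\theta Ng+\kappa(X)\le g/2.$$

The retained anchors have loss at most $r-g$. Filling adds loss at most $\Delta^-$, since it could be done with sensors from $O\setminus X'$. By (1), the candidate therefore has value at least
$$k-r+\frac g2-\Gamma\Delta^-\ \ge\ k-r+\varepsilon k+\Delta^+\ \ge\ (1-\rho+\varepsilon)w(O).\qquad∎$$

### 4.2 Computational Complexity

Step 2 has at most $p$ iterations, each with $O(p^2)$ rank computations. Step 3 uses $O(r^2p)$ more. By Lemma 1, Algorithm 1 thus runs in polynomial time, even when $N$ is part of the input. For fixed $\rho$ and $N$, the budgets excluded by Theorem 1 are bounded, and exhaustive search handles them in polynomial time.

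### 4.3 Exact Selection for Short Windows

The window $N=2$ is natural for mechanical systems, whose states are typically determined by two consecutive readings of all positions. In this case, no approximation is needed.

We use the algorithm of Iwata and Kobayashi [11]. Its input is a rational matrix of full row rank whose columns are grouped into weighted pairs. In polynomial time, it finds a column basis made of pairs that has minimum weight. We impose the budget by appending rows, in the spirit of the deterministic matroid truncation of [12].

**Theorem 2.** If $N\le2$, then $(\mathrm P_N)$ can be solved exactly from the data in polynomial time.

*Proof.* Assign to sensor $j$ the pair of columns $h_j^{\mathrm T}$ and $(h_jF^{N-1})^{\mathrm T}$. Keep $n$ independent rows and clear denominators, obtaining $V\in\mathbb Z^{n\times2p}$. By Lemma 1, $d_N(\gamma)=0$ exactly when the columns belonging to $\gamma$ have rank $n$.

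Let $e=2k-n$, which is positive since $n\le2r$. Append $e$ rows with entries $x^{il}$, where $i\in[e]$, $l\in[2p]$, and $x$ is an indeterminate. The determinant on a set $I$ of $2k$ columns is
$$\sum_{J\subseteq I,\ |J|=e}\pm\det(V_{I\setminus J})\,\det[x^{il}]_{i\in[e],\,l\in J}.\tag{2}$$
It vanishes if $\operatorname{rank}V_I<n$.

Suppose instead that $\operatorname{rank}V_I=n$. For $J=\{l_1<\cdots<l_e\}$, the last determinant in (2) has degree exactly $\sum_i il_i$, by the rearrangement inequality. The sets $J$ with $\det V_{I\setminus J}\ne0$ are the bases of a matroid. By Gale's theorem [13], one of them dominates all others entrywise when sorted. Its term has strictly the largest degree, so (2) is a nonzero polynomial.

Its coefficients are integers of modulus at most $(2k)!\,\bar v^{\,n}$, where $\bar v=\max|V_{il}|$. By Cauchy's root bound, $x=(2k)!\,\bar v^{\,n}+2$ is not a root. With this value, all entries have polynomial bit length, and the bases made of pairs correspond exactly to the feasible sets. Apply [11] with weights $-w_j$. ∎

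## 5. Lower Bounds

### 5.1 Systems Built from Set Families

The following lemma adds prescribed scores to the known link between observability and set cover [3], [4].

**Lemma 4.** Let $\Omega_1,\ldots,\Omega_p\subseteq[n]$ be nonempty sets of *modes*, and let $\bar w_j\in\{0,1,4\}$ be *nominal scores*. One can construct in polynomial time a stable, controllable, diagonal, single-input system such that:

1. $\gamma$ is observable if and only if the sets $\Omega_j$, $j\in\gamma$, cover $[n]$;
2. $d_N(\gamma)=d_\infty(\gamma)$ if $|\Omega_j|\le N$ for all $j\in\gamma$;
3. $\bar w_j\le w_j\le\bar w_j+1/(2k^2)$ for every horizon and discount.

*Proof.* Let $\eta=1/(4k)$, let $A=\operatorname{diag}(\eta i/n)_{i\in[n]}$, and let $B$ be the all-ones vector. Let $c_j$ be the indicator of $\Omega_j$ multiplied by $\omega_j/|\Omega_j|$, where $\omega_j=\max\{\eta,\sqrt{\bar w_j}\}$.

The eigenvalues are distinct. By the Vandermonde determinant, $(A,B)$ is controllable, and the rows $c_jA^i$ with $i<|\Omega_j|$ span the coordinate subspace of $\Omega_j$. This proves the first two items. For the third, $c_jB=\omega_j$ and $0\le c_jA^tB\le\omega_j\eta^t$, so $\omega_j^2\le w_j\le\omega_j^2/(1-\eta^2)$. ∎

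We say that sensor $j$ *sees* the modes in $\Omega_j$. A first consequence is that Theorem 2 cannot be extended.

**Theorem 3.** Fix a rational $\rho\in(0,1)$. Problem $(\mathrm P_N)$ is NP-hard for each $N\ge3$, and $(\mathrm P_\infty)$ is NP-hard for each $N\ge1$.

*Proof.* We reduce from exact cover by triples [14], on $3s$ elements. The modes are the elements and one extra mode. Each mode has an anchor of nominal score $0$ that sees only this mode. Duplicate anchors until $k=r/\rho$ is an integer. Each triple gives a sensor of nominal score $1$. Finally, add $k-s$ sensors of nominal score $4$ that see only the extra mode.

By Lemma 4, a set of $k$ sensors has value at least $4(k-s)+s$ exactly when it consists of these last sensors and $s$ triples. Such a set is feasible exactly when the triples form a cover. ∎

### 5.2 Hardness of Approximation

We use two published results. The first is a weakened form of the gap $\ln b-O(\ln\ln b)$ that Trevisan [15] obtains from Feige's reduction [16].

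**Fact 1** [15]. There is a constant $b_0$ such that, for each fixed integer $b\ge b_0$, a 3SAT formula can be mapped in polynomial time to a set system with sets of size at most $b$ and an integer $1\le s\le|U|$. The cover number is at most $s$ if the formula is satisfiable, and exceeds $\frac12s\ln b$ otherwise.

**Fact 2** [17], [18]. For fixed $\nu\ge3$ and every $v$, one can construct in time polynomial in $v$ a $\nu$-regular bipartite multigraph with $v$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt\nu$.

Splitting off the top singular vectors gives the usual mixing bound. The number $e(P,Y)$ of edges between a left set $P$ and a right set $Y$ satisfies
$$\Big|e(P,Y)-\frac{\nu|P||Y|}v\Big|\le2\sqrt{\nu|P||Y|}.\tag{3}$$
In particular,
$$e(P,Y)=0\ \Longrightarrow\ |P||Y|\le4v^2/\nu.\tag{4}$$

Amplifying a gap with expanders is a standard idea; see [19]. Our construction combines two covering problems with different roles. The first prevents the removal of more than $O(r/N)$ anchors. The second ensures that removing that many anchors requires as many weak replacements, although the optimum of a satisfiable instance needs fewer by a factor of order $\log N$.

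**Theorem 4.** Fix a rational $\rho\in(0,1)$ and any horizon and discount. There are constants $K$ and $N_0$, depending only on $\rho$, such that for each fixed $N\ge N_0$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio greater than

1. $1-\rho+2K/N$ for $(\mathrm P_N)$;
2. $1-\rho+240K/(N\ln N)$ for $(\mathrm P_\infty)$.

Both statements hold for known, stable, diagonal, single-input systems.

*Proof.* *Step 1: Parameters.* Let $b_1=\max\{b_0,404\}$, so that $\frac12\ln b_1\ge3$. Put $\beta=\lceil b_1/\rho\rceil$, $K=32\beta^2$, $b_2=\lfloor N^{1/5}\rfloor$, and
$$\nu_1=\Big\lfloor\frac N{2\beta}\Big\rfloor,\qquad\nu_2=\Big\lfloor\frac N5\Big\rfloor,\qquad\nu_3=\Big\lfloor\frac{N\ln N}{20Kb_2}\Big\rfloor.$$
For large $N$, all three degrees are at least $3$, and
$$b_2\ge b_0,\quad\nu_1\ge\frac N{4\beta},\quad\nu_2\ge\frac N6,\quad\nu_3\le N,\quad\frac{\ln b_2}2\ge1+\frac{\ln N}{20}.$$

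Apply Fact 1 to the same formula with $b_1$ and with $b_2$. We obtain two set systems, on disjoint universes $U_1,U_2$, with targets $s_1,s_2$. We may assume $|U_i|\le b_is_i$, since otherwise the formula is unsatisfiable.

Taking disjoint copies of a system, and scaling its target accordingly, preserves all these properties. Write $\rho=\rho'/\rho''$ with integers $\rho',\rho''$. Take $\rho''\nu_3b_2s_2$ copies of the first system and $2\rho's_1$ copies of the second. The new targets satisfy $2\rho s_1=\nu_3b_2s_2$. Define
$$k=2s_1,\qquad r=\rho k=\nu_3b_2s_2.$$
For large $N$,
$$\frac{20Kr}{N\ln N}\le s_2\le\frac{40Kr}{N\ln N}\le\min\Big\{\frac{Kr}N,\frac k2\Big\}.\tag{5}$$

*Step 2: The system.* Let $v=b_2s_2$, and take three graphs from Fact 2.

- $G_1$ has degree $\nu_1$ and $\beta r$ vertices per side. Since $|U_1|\le\beta r$, we regard $U_1$ as a subset of its right side. Each anchor owns $\beta$ left vertices. Let $X_i^1\subseteq U_1$ contain the elements adjacent to a vertex of anchor $i$.
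- $G_2$ has degree $\nu_2$, left side $[v]$, and a right side containing $U_2$.
- $G_3$ has degree $\nu_3$, and both its sides are labelled by $[v]$. Identify its $r$ edges with the anchors. If anchor $i$ is the edge $(x,y)$, let $X_i^2\subseteq U_2$ contain the elements adjacent in $G_2$ to $x$ or to $y$.

Create a mode $(i,u)$ for every anchor $i$ and every $u\in X_i^1\cup X_i^2$. Add one further mode that all sensors see.

Anchor $i$ sees the modes $(i,\cdot)$ and has nominal score $0$. Each set $S$ of either system gives $k$ identical sensors, which see the modes $(i,u)$ with $u\in S$. Those from the first system are *strong*, with nominal score $1$. Those from the second are *weak*, with nominal score $0$. Now apply Lemma 4.

The anchors see all modes, and each sees at most $\beta\nu_1+2\nu_2+1\le N$ of them. Thus Assumption 1 holds.

For $(\mathrm P_N)$, we omit the weak sensors and the modes arising from $U_2$. A strong sensor sees at most $b_1\nu_1+1\le N$ modes, so $d_N=d_\infty$ in that version.

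*Step 3: Satisfiable formulas.* At most $s_1$ strong and $s_2$ weak sensors see all modes, and $s_1+s_2\le k$ by (5). Fill the remaining budget with strong sensors. The optimum is at least $k-s_2$ for $(\mathrm P_\infty)$, and at least $k$ in the version for $(\mathrm P_N)$.

*Step 4: Unsatisfiable formulas, first system.* Let $\gamma$ be feasible, and let $D$ be the set of anchors it omits. Let $Y_1\subseteq U_1$ contain the elements not covered by its strong sensors. There are at most $2s_1$ such sensors, and the cover number exceeds $3s_1$. Hence $|Y_1|>s_1>r/2$.

For $i\in D$, observability forces $X_i^1\cap Y_1=\emptyset$. Applying (4) to the $\beta|D|$ vertices owned by $D$ gives
$$|D|\le\frac{8\beta r}{\nu_1}\le\frac{Kr}N.\tag{6}$$
Thus $\gamma$ has at most $k-r+Kr/N$ strong sensors. By Lemma 4 and (5), $w(\gamma)\le k-r+2Kr/N$. Comparing with Step 3, an algorithm with ratio above $1-\rho+2K/N$ would decide satisfiability. This proves the first item.

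*Step 5: Unsatisfiable formulas, second system.* For $(\mathrm P_\infty)$, let $\gamma$ contain $j$ weak sensors. We claim that
$$|D|-j\le s_2.\tag{7}$$
If $j\ge Kr/N$, this follows from (6). Otherwise, (5) gives
$$j<\frac{s_2\ln N}{20}\le\Big(\frac{\ln b_2}2-1\Big)s_2.$$
The weak sensors of $\gamma$ then leave uncovered a set $Y_2\subseteq U_2$ with $|Y_2|>s_2$.

Let $Q\subseteq[v]$ contain the left vertices of $G_2$ with no neighbour in $Y_2$. By (4),
$$|Q|\le\frac{4v^2}{\nu_2s_2}\le\frac{24b_2^2s_2}N.$$
Each anchor $i\in D$ must satisfy $X_i^2\cap Y_2=\emptyset$, so it is an edge of $G_3$ with both ends in $Q$. By (3),
$$|D|\le\frac{\nu_3|Q|^2}v+2\sqrt{\nu_3}\,|Q|\le\big(576N^{-2/5}+48N^{-1/10}\big)s_2.$$
This is at most $s_2$ for large $N$, which proves (7).

The number of strong sensors in $\gamma$ is $k-r+|D|-j$. By (7) and Lemma 4, $w(\gamma)\le k-r+2s_2$. Finally, (5) gives
$$\frac{k-r+2s_2}{k-s_2}\le1-\rho+\frac{6s_2}k\le1-\rho+\frac{240K}{N\ln N}.$$
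Any larger ratio would again decide satisfiability. ∎

Theorem 1, Section 4.2 and Theorem 4 together give our main result.

**Corollary 1.** Assume $\mathrm P\ne\mathrm{NP}$ and fix a rational $\rho\in(0,1)$. As $N\to\infty$, the supremum of the ratios attainable in polynomial time on instances with $r=\rho k$ and window $N$ is
$$1-\rho+\Theta\Big(\frac1{N\log N}\Big)\ \text{ for }(\mathrm P_\infty),\qquad1-\rho+\Theta\Big(\frac1N\Big)\ \text{ for }(\mathrm P_N).$$

**Remark 3.** The stricter problem has the better ratio because its benchmark is also restricted. In $(\mathrm P_N)$, each sensor contributes at most $N$ directions, which rules out the weak sensors used in Step 5.

## 6. Relaxed Budgets and Volumetric Measures

Another remedy proposed in [1] is to exceed the budget. We now let the algorithm return an observable set of at most $\sigma k$ sensors, where $\sigma k$ is an integer. We compare it with the best observable set of $k$ sensors.

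We also treat the volumetric metric. A log determinant shifts under a change of units, so we measure its gain over the anchors,
$$\mathcal V(\gamma)=\ln\det\sum_{j\in\gamma}M_j-\ln\det\sum_{j\in\hat\gamma}M_j,$$
assuming $\sum_{j\in\hat\gamma}M_j\succ0$. The lower bounds rely on the following result.

**Fact 3** [20]. For all $c,\delta>0$, it is NP-hard to distinguish set systems that are covered by $t$ sets from those in which any $x\le ct$ sets cover at most a fraction $1-(1-1/t)^x+\delta$ of the universe.

**Theorem 5.** Fix rational $\rho\in(0,1)$ and $\sigma\ge1$, and let $N$ be part of the input. The following ratios are attainable in polynomial time, and no larger constant is attainable unless $\mathrm P=\mathrm{NP}$:

1. $\sigma-\rho$ for the metric $w$, if $\sigma<1+\rho$;
2. $1-e^{-(\sigma-\rho)}$ for the gain $\mathcal V$ with $T=\infty$.

*Proof.* To attain the first ratio, keep the anchors and add the best $(\sigma-\rho)k$ other sensors. For the second, the function $S\mapsto\mathcal V(\hat\gamma\cup S)$ is normalized, monotone and submodular [2]. If $O$ is optimal, the standard greedy bound [21] shows that $(\sigma-\rho)k$ greedy additions reach at least $(1-e^{-(\sigma-\rho)})\mathcal V(\hat\gamma\cup O)$. Moreover, $\mathcal V(\hat\gamma\cup O)\ge\mathcal V(O)$.

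For hardness, fix $0<\delta<e^{-\sigma}$ and an integer $\chi\ge1$ that makes $\rho\chi$ and $\sigma\chi$ integers. Take $\chi$ disjoint copies of an instance of Fact 3 with $c=\sigma\chi$ and slack $\delta/2$. Put $k=\chi t$ and $r=\rho k$. We may assume $t$ is large, since bounded $t$ can be handled by enumeration. In the positive case, $k$ sets cover the universe $U$. In the negative case, concavity shows that any $x\le\sigma k$ sets cover at most a fraction $1-e^{-x/k}+\delta<1$ of $U$.

Let the modes be $[r]\times U$, and let $N=|U|$. Anchor $i$ sees $\{i\}\times U$. Each set $S$ gives $k$ identical sensors that see $[r]\times S$. In the negative case, any $\sigma k$ sensors leave some element uncovered, so every observable set of at most that size contains all the anchors.

1\) Use Lemma 4, with nominal score $0$ for the anchors and $1$ for the other sensors. The positive case has optimum at least $k$. In the negative case, every permitted output has value at most $(\sigma-\rho)k+1$. Since $k$ is large, the claim follows.

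2\) Keep the matrix $A$ of Lemma 4, but use $m=|U|$ inputs, where input $u$ drives the modes $(\cdot,u)$ with gain one. This system is controllable. Let $c_j$ be the indicator of the modes seen by sensor $j$, multiplied by $\omega\in(0,1)$ for the anchors.

Let $M_S$ be the matrix of a sensor that comes from the set $S$. Since the eigenvalues are distinct, its kernel consists of the vectors that vanish on $S$. Likewise, the anchors contribute $\omega^2\hat M$ in total, where $\hat M\succ0$ does not depend on $\omega$. These matrices are rational and have polynomial bit length. From their traces and those of their pseudoinverses, we compute an integer $\lambda\ge2$ with
$$\lambda^{-1}\Pi_S\preceq M_S\preceq\lambda\Pi_S,\qquad\lambda^{-1}I\preceq\hat M\preceq\lambda I,$$
where $\Pi_S$ is the coordinate projector onto $S$. Choose $\omega=((\sigma k+1)\lambda^2)^{-\lceil1/\delta\rceil}$, and let $\tau=\ln\omega^{-2}$.

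In the positive case, a cover has gain at least $m(\tau-2\ln\lambda)\ge(1-\delta)m\tau$.

In the negative case, a permitted output contains at most $(\sigma-\rho)k$ sensors other than anchors. If these cover $Y\subseteq U$, then $\sum_{j\in\gamma}M_j\preceq\lambda(\omega^2I+\sigma k\Pi_Y)$. Therefore
$$\mathcal V(\gamma)\le|Y|\tau+m\ln\big((\sigma k+1)\lambda^2\big)\le\big(1-e^{-(\sigma-\rho)}+2\delta\big)m\tau.$$
As $\delta$ is arbitrary, the claim follows. ∎

**Remark 4.** With $r$ additional sensors, one matches the optimal $\mathcal H_2$ value by joining the anchors to the $k$ best sensors. By Theorem 5, no fixed smaller fraction of $r$ suffices in polynomial time when $N$ is unrestricted, unless $\mathrm P=\mathrm{NP}$.

## 7. Examples

Consider the system of Lemma 4 with four modes, $N=r=2$ and $k=3$. The anchors see $\{1,2\}$ and $\{3,4\}$ and have nominal score $0$. Three sensors of nominal score $4$ see $\{1,3\}$, and one of nominal score $1$ sees $\{2,4\}$.

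| Selection | Nominal value | Observable |
|---|---|---|
| Three highest scores | 12 | No |
| Baseline | 4 | Yes |
| Exchange one anchor | 5 | Yes |
| Exchange both anchors (optimal) | 9 | Yes |

Algorithm 1 and Theorem 2 both return the optimum. Here $\alpha=\bar g=1/2$, and the average $(4+5)/2$ used in the proof of Theorem 1 is exactly half of the nominal optimum.

The large-scale example of [1] has $(r,k,N)=(10,20,6)$. For these dimensions, the baseline guarantees $1/2$ of the optimum of $(\mathrm P_N)$, and Algorithm 1 guarantees $6/11$.

## 8. Conclusion

We studied data-driven sensor selection under a strict observability constraint, for controllable systems and exact data. Unless $\mathrm P=\mathrm{NP}$, and for a fixed ratio $r/k$, retaining the known observable set is optimal in the worst case up to a term of order $1/(N\log N)$. When observability must be certified within the same window, that term has order $1/N$, and windows $N\le2$ admit exact selection.

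Future work includes finding the leading constants in Corollary 1. It also remains open how the thresholds change with noisy data, where the rank constraint must be replaced by an observability margin.
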